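\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ED}{\mathbb{E}_{\mathcal D}}
\newcommand{\ET}{\mathbb{E}_{\Theta}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{The exact order of the risk of median forests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Median forests average trees that are grown on subsamples by cutting random coordinates at empirical medians. \citet{DS} bounded their risk for uniform covariates and Lipschitz regression functions. \citet{Kl} lowered the bound to $n^{-\gamma}$, where $\gamma=2\ln(1-\frac1{2d})/(2\ln(1-\frac1{2d})-\ln 2)$. We determine the worst-case risk up to a constant factor, at every point, for every subsample size, depth and number of trees, and for every positive H\"older density of the covariates. The best pointwise rate is $(n\ln^{(d-1)/2}n)^{-\gamma}$. For $d\ge2$, the integrated risk is smaller by a further factor $(\ln n)^{(1-\gamma)/2}$, and this is also sharp. Finally, we find the exact order of the worst-case integrated risk over all covariate distributions with atomless marginals. It is still polynomial in $n$, with a different exponent.
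\end{abstract}

\section{Introduction}

A random forest \citep{Br} predicts by averaging randomized regression trees. Its user chooses how many observations each tree receives, how deep the trees are, and how many are grown. The median forest is one of the few models in which these choices can be analysed while the cuts still depend on the data.

\citet{DS} studied this model with uniform covariates on $[0,1]^d$, an $L$-Lipschitz regression function and noise variance at most $\sigma^2$. Their Theorem 3.1 bounds the pointwise risk of the infinite forest of depth $k$ by a multiple of
\begin{equation}\label{eq:DS}
\sigma^2\,\frac{2^k}{n}+L^2\Big(1-\frac{3}{4d}\Big)^k .
\end{equation}
The subsample size is absent from \eqref{eq:DS}, which suggests that subsampling and pruning are interchangeable. By averaging the trees before squaring the bias, \citet{Kl} replaced $(1-\frac3{4d})^k$ by $(1-\frac1{2d})^{2k}$ for the integrated risk. To our knowledge, this gives the best rate available for median forests. Both results are upper bounds, so neither can decide which of two tunings is better.

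More is known about neighbouring models. For centred forests, which cut at midpoints, comparing two independent trees shows that averaging reduces the variance by a power of $k$ \citep{Bi}. \citet{Kl} obtained the factor $k^{-(d-1)/2}$ for that model, together with lower bounds. \citet{ABS} proved the corresponding upper bound $(\ln n)^{-(d-1)/2}$ for a variant of the median forest with uniform covariates, no subsampling and one point per leaf. The general variance lower bound of \citet{LJ} has the power $d-1$ in place of $(d-1)/2$. \citet{AG} compared the biases of trees and forests whose cuts ignore the data. Finally, the minimax rate $n^{-2/(d+2)}$ can be reached by other algorithms, such as Mondrian forests \citep{MGS} or forests with balanced split directions \citep{ZJB}.

We keep the algorithm of \citet{DS} and pursue two goals: $(i)$ to replace \eqref{eq:DS} by matching upper and lower bounds, valid for all values of the parameters; $(ii)$ to remove the assumption of uniform covariates. Section~\ref{s:def} fixes the framework. Section~\ref{s:res} states the results and their consequences for tuning, which are discussed in Section~\ref{s:disc}. All proofs are in Section~\ref{s:proofs}.

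\section{First definitions}\label{s:def}

\subsection{General framework}

The sample $\mathcal D_n$ consists of $n$ independent copies $(\bX_i,Y_i)$ of a pair $(\bX,Y)\in[0,1]^d\times\mathbb R$. The law $\mu$ of $\bX$ is called the design, and the target is $m(\bx)=\E[Y\mid\bX=\bx]$. A tree with randomization $\Theta$, independent of the data, predicts $m_n(\bx,\Theta)$. Given independent copies $\Theta_1,\dots,\Theta_M$, the finite and infinite forests are
\[
m_{M,n}(\bx)=\frac1M\sum_{j=1}^M m_n(\bx,\Theta_j),\qquad m_{\infty,n}(\bx)=\ET\, m_n(\bx,\Theta).
\]
For $M\in\{1,2,\dots,\infty\}$, the pointwise and integrated risks are
\[
R_M(\bx)=\E\big[(m_{M,n}(\bx)-m(\bx))^2\big],\qquad \overline R_M=\int R_M(\bx)\,\mu(d\bx).
\]

\subsection{Notation}

We write $A\lesssim B$ if $A\le CB$, and $A\asymp B$ if $A\lesssim B\lesssim A$. Unless stated otherwise, the positive constants $c,C$ depend only on $d$ and, when (H2) below is assumed, on $\Lambda$ and $\alpha$. For $s>0$, set
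\[
\rho_s=1-\frac{1-2^{-s}}{d},\qquad \gamma_s=\frac{-2\ln\rho_s}{\ln2-2\ln\rho_s},\qquad v_{n,k}=\frac{2^k}{n\,k^{(d-1)/2}} .
\]
Thus $\rho_1=1-\frac1{2d}$, $\rho_2=1-\frac3{4d}$ and $\rho_1^2\le\rho_2$, with strict inequality for $d\ge2$.

\section{Theoretical results}\label{s:res}

\subsection{Median forests}

The depth $k\ge1$ and the subsample size $a$ are called admissible if $4\cdot2^k\le a\le n$. We assume this throughout. Each tree is built as in \citet{DS}.
\begin{enumerate}
\item Draw $a$ observations without replacement and place them in the root $[0,1]^d$.
\item In a cell holding $N$ observations, draw a coordinate uniformly at random. Cut at the observation of rank $\lfloor N/2\rfloor+1$ in that coordinate. Discard this observation and pass the others to the two children.
\item Stop at depth $k$. At $\bx$, predict the mean response of the observations retained in the leaf of $\bx$. A query point lying on a cut goes to the left.
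\end{enumerate}
The forest is called pruned when $a=n$, and fully grown when $a\asymp2^k$.

\subsection{Main theorem}

We use two assumptions.

\medskip
\noindent\textbf{(H1)} \emph{The one-dimensional marginals of $\mu$ have no atoms. The function $m$ is $L$-Lipschitz for the Euclidean norm, and $\varepsilon=Y-m(\bX)$ satisfies $\E[\varepsilon^2\mid\bX]\le\sigma^2$.}

\medskip
\noindent\textbf{(H2)} \emph{The design has a positive density $f$ on $[0,1]^d$ with $|\ln f(\bx)-\ln f(\bz)|\le\Lambda\|\bx-\bz\|^\alpha$, for some $\Lambda\ge0$ and $\alpha\in(0,1]$.}

\medskip
The uniform design is the case $\Lambda=0$. The covariates need not be independent. Below, $\sup_{m,\varepsilon}$ runs over all regression functions and noises allowed by (H1).

\begin{theorem}\label{th:point}
Let $d\ge1$ and assume (H2). For all $\bx\in[0,1]^d$, all admissible $(a,k)$ and all $M\in\{1,2,\dots,\infty\}$,
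\begin{equation}\label{eq:main}
\sup_{m,\varepsilon}R_M(\bx)\asymp
\sigma^2\frac{2^k}{n\,k^{(d-1)/2}}+L^2\Big(1-\frac1{2d}\Big)^{2k}
+\frac1M\bigg[\sigma^2\frac{2^k}{a}+L^2\Big(1-\frac3{4d}\Big)^{k}\bigg].
\end{equation}
\end{theorem}

For $M=\infty$ and $d\ge2$, both terms of \eqref{eq:DS} are improved, and neither can be improved further. The subsample size does not affect the order of the worst-case risk of the infinite forest, even when leaves hold only a few points. It matters only through the term in $1/M$. Taking $M=1$ shows that the approximation term of \eqref{eq:DS} has the exact order of that of a single tree.

The main difficulty lies in the first term. Two median trees share observations, so their leaves are dependent, unlike those of two centred trees. We handle this with a weighted Cauchy--Schwarz inequality, which only requires moments of one tree at a time.

\subsection{Integrated risk}

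The least favourable function in Theorem~\ref{th:point} depends on $\bx$. No single function is equally unfavourable everywhere, and integration gains a factor $\sqrt k$ in the approximation error.

\begin{theorem}\label{th:int}
Let $d\ge2$ and assume (H1) and (H2). For all admissible $(a,k)$,
\[
\overline R_\infty\lesssim(\sigma^2+L^2)\,v_{n,k}+L^2\,\frac{\rho_1^{2k}}{\sqrt k}.
\]
Conversely, if $\mu$ is uniform, $m(\bx)=Lx^{(1)}$ and $\E[\varepsilon^2\mid\bX]=\sigma^2$, then for all admissible $(a,k)$,
\[
\overline R_\infty\gtrsim\sigma^2v_{n,k}+L^2\,\frac{\rho_1^{2k}}{\sqrt k}.
\]
\end{theorem}

Subsampling perturbs the cuts, and one might hope that this smooths the forest and helps with very regular functions. The lower bound shows that, for $d\ge2$, it does not improve the order of the risk even for a linear function.

The factor $k^{-1/2}$ can already be seen with midpoint cuts and $m(\bx)=x^{(1)}$. The integrated squared bias of the averaged cell means is then $\frac1{12}\E\,4^{-\max(K,K')}$, with $K,K'$ independent $\mathrm{Bin}(k,1/d)$ variables. This is of order $\rho_1^{2k}/\sqrt k$ by Lemma~\ref{l:count}. The tightness of $\rho_1^{2k}$ for centred forests reported by \citet{Kl} should therefore be read as a statement about the exponential rate.

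We now drop (H2). The design may be singular, and its support may have holes.

\begin{theorem}\label{th:free}
Let $d\ge2$. For all admissible $(a,k)$,
\[
\sup_\mu\,\sup_{m,\varepsilon}\overline R_\infty\asymp\sigma^2\frac{2^k}{n}+\frac{L^2}{\sqrt k}\Big(1-\frac{1-2^{-1/2}}{d}\Big)^{2k},
\]
where $\mu$ runs over all laws on $[0,1]^d$ with atomless marginals. The constants depend only on $d$.
\end{theorem}

The second term is attained by a uniform law on the union of two boxes. An upper bound on the density is thus not enough to retain the exponent of Theorem~\ref{th:int}.

\subsection{Tuning}

In this subsection $d\ge2$, the numbers $\sigma,L>0$ are fixed, constants may depend on them, and $n$ is large.

\begin{corollary}[Optimal rates]\label{c:rates}
Take infima over all admissible $(a,k)$ and all $M$.
\begin{enumerate}
\item[(i)] Under (H2), for every $\bx$,
\[
\inf\,\sup_{m,\varepsilon}R_M(\bx)\asymp\big(n\ln^{(d-1)/2}n\big)^{-\gamma_1}.
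\]
\item[(ii)] For the uniform design,
\[
\inf\,\sup_{m,\varepsilon}\overline R_M\asymp\big(n\ln^{(d-1)/2}n\big)^{-\gamma_1}(\ln n)^{-(1-\gamma_1)/2}.
\]
The upper bound holds for every design satisfying (H2).
\item[(iii)] Over all designs with atomless marginals,
\[
\inf\,\sup_\mu\,\sup_{m,\varepsilon}\overline R_M\asymp n^{-\gamma_{1/2}}(\ln n)^{-(1-\gamma_{1/2})/2}.
\]
\end{enumerate}
In each case there is a depth at which the infinite forest attains the rate for every admissible $a$.
\end{corollary}

The rate of \citet{Kl} for median forests is $n^{-\gamma_1}$. Parts (i) and (ii) improve it by powers of $\ln n$ and show that its exponent cannot be raised. Since $\rho_1>2^{-1/d}$, we have $\gamma_1<2/(d+2)$, so no admissible tuning is minimax. For $d=2$, the exponent given by \eqref{eq:DS} is about $0.404$, while $\gamma_1\approx0.454$ and $\gamma_{1/2}\approx0.314$.

\begin{corollary}[Pruned and fully grown forests]\label{c:trees}
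Assume (H2). A sequence of parameters $(a,k,M)$ attains the rate of Corollary~\ref{c:rates}(i), up to a constant, if and only if
\[
2^k\asymp\big(n\ln^{(d-1)/2}n\big)^{1-\gamma_1}
\quad\text{and}\quad
M\gtrsim\max\Big\{\frac na\ln^{(d-1)/2}n,\ \Big(\frac{\rho_2}{\rho_1^2}\Big)^k\Big\}.
\]
Let $\xi=(1-\gamma_1)\log_2(\rho_2/\rho_1^2)$, which lies in $(0,\gamma_1)$. The number of trees required is $n^{\xi+o(1)}$ for a pruned forest and $n^{\gamma_1+o(1)}$ for a fully grown forest. The total subsample size $Ma$ required is $n^{1+\xi+o(1)}$ for a pruned forest. For a fully grown forest it is of order $n\ln^{(d-1)/2}n$, the smallest possible order.
\end{corollary}

\section{Discussion}\label{s:disc}

The equivalence of subsampling and pruning proposed by \citet{DS} holds for the order of the worst-case risk of infinite median forests. With finitely many trees, the two strategies differ by powers of $n$. Pruning needs fewer trees, while subsampling processes fewer observations in total.

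Three questions remain open. We have not identified the leading constants, which may depend on the leaf size. The lower bound of Theorem~\ref{th:int} is proved for the uniform design, and a particular dependent design might do better. Finally, for densities that are only bounded above and below, the worst-case integrated risk lies between the orders in Theorems~\ref{th:int} and~\ref{th:free}, and we do not determine it.

\section{Proofs}\label{s:proofs}

Fix the data, the subsample and $\bx$. The coordinates drawn along the branch leading to $\bx$ are independent and uniform, and they determine the leaf of $\bx$. Hence neither the function $m_{\infty,n}$ nor $R_1(\bx)$ changes if all cuts of level $j$ use one common random coordinate $\omega_j$. We work with this version. Thus $\Theta=(S,\omega)$, where $S$ is the set of subsampled indices and $\omega$ is independent of $S$ and uniform on $\{1,\dots,d\}^k$. We write $\ED$ for expectation with the tree randomization held fixed. A prime refers to a second tree, built on the same data with an independent $\Theta'$.

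Let $K_\ell=\#\{j:\omega_j=\ell\}$ and $\mathbf K=(K_1,\dots,K_d)$. Let $V_\ell(\bx)$ be the $\ell$-th side length of the leaf of $\bx$. If this leaf retains $N$ observations, put $w_i=1/N$ for these observations and $w_i=0$ for the others. Set
\[
W_i=\ET w_i,\qquad b=\sum_iw_i\big(m(\bX_i)-m(\bx)\big).
\]
Finally, let $D_\ell=|Z^{(\ell)}-x^{(\ell)}|$, where $Z$ is drawn uniformly among the points retained in the leaf. The expectation $\ED$ includes this draw.

The weights depend on the data only through the covariates. Therefore
\begin{equation}\label{eq:dec}
R_\infty(\bx)\le\sigma^2I_n(\bx)+J_n(\bx),\qquad I_n(\bx)=\E\sum_iW_i^2,\quad J_n(\bx)=\E\big[(\ET b)^2\big],
\end{equation}
with equality when $\E[\varepsilon^2\mid\bX]=\sigma^2$.

\subsection{Pointwise risk}

\begin{proof}[Proof of Theorem~\ref{th:point}]
We rely on three lemmas, proved right after this proof. Lemmas~\ref{l:cuts} and~\ref{l:sides} give $a2^{-k-1}\le N\le a2^{-k}$ and
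\begin{equation}\label{eq:mom}
\ED V_\ell(\bx)^s\lesssim2^{-sK_\ell}\quad(-1\le s\le4),\qquad \ED D_\ell^{\pm1/2}\lesssim2^{\mp K_\ell/2}.
\end{equation}

\medskip\noindent\textbf{Approximation error.}
We have $|b|\le L\sum_\ell V_\ell$, so $(\ED b^2)^{1/2}\lesssim L\sum_\ell2^{-K_\ell}$. Also $\E\,2^{-sK_\ell}=\rho_s^k$. As in \citet{Kl}, we average over trees before squaring. Minkowski's inequality gives
\[
J_n(\bx)^{1/2}\le\ET(\ED b^2)^{1/2}\lesssim L\rho_1^k .
\]
For a single tree, $\E b^2\lesssim L^2\rho_2^k$.

Conversely, take $m(\bz)=L|z^{(1)}-x^{(1)}|$. By Jensen's inequality,
\[
\ED b=L\,\ED D_1\ge L(\ED D_1^{-1/2})^{-2}\gtrsim L2^{-K_1}.
\]
Hence $J_n(\bx)\ge(\E b)^2\gtrsim L^2\rho_1^{2k}$ and $\E b^2\ge\ET[(\ED b)^2]\gtrsim L^2\rho_2^k$.

\medskip\noindent\textbf{Estimation error, upper bound.}
Write
\[
I_n(\bx)=\E_{\Theta,\Theta'}\sum_{i\in S\cap S'}\ED[w_iw_i'].
\]
Fix $\Theta,\Theta'$ and choose $\ell$ with $|K_\ell-K'_\ell|=\|\mathbf K-\mathbf K'\|_\infty$. By symmetry, assume $K'_\ell\ge K_\ell$. Put $\Delta_i=|X_i^{(\ell)}-x^{(\ell)}|$. The observations indexed by $S$ are exchangeable and $w_i\le2^{k+1}/a$. So, for $i\in S\cap S'$,
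\[
\ED[w_i^2\Delta_i^{-1/2}]\le\frac{2^{k+1}}{a}\cdot\frac1a\,\ED D_\ell^{-1/2}\lesssim\frac{2^k}{a^2}\,2^{K_\ell/2}.
\]
In the same way, $\ED[(w_i')^2\Delta_i^{1/2}]\lesssim2^ka^{-2}2^{-K'_\ell/2}$. The Cauchy--Schwarz inequality, applied to $w_i\Delta_i^{-1/4}$ and $w_i'\Delta_i^{1/4}$, yields
\[
\ED[w_iw_i']\lesssim\frac{2^k}{a^2}\,2^{-\|\mathbf K-\mathbf K'\|_\infty/4}.
\]
Now $\E|S\cap S'|=a^2/n$, and the subsamples are independent of the directions. Lemma~\ref{l:count}(i) gives $I_n(\bx)\lesssim v_{n,k}$.

\medskip\noindent\textbf{Estimation error, lower bound.}
We adapt the idea of \citet{LJ} of counting the observations that can receive weight, and keep only leaves of typical shape. Let $\mathcal K$ be the set of possible values of $\mathbf K$ within Euclidean distance $2\sqrt k$ of $\E\mathbf K$. Then $|\mathcal K|\lesssim k^{(d-1)/2}$, and $\P(\mathbf K\in\mathcal K)\ge3/4$ by Chebyshev's inequality. By \eqref{eq:mom} and Markov's inequality, there is $C$ such that, with probability at least $3/4$, $V_\ell\le C2^{-K_\ell}$ for all $\ell$. With probability at least $1/2$, the leaf of $\bx$ thus lies in the deterministic set
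\[
\Gamma=\bigcup_{\kappa\in\mathcal K}\ \prod_{\ell=1}^d\big[x^{(\ell)}-C2^{-\kappa_\ell},\,x^{(\ell)}+C2^{-\kappa_\ell}\big].
\]
Since $f$ is bounded, $\mu(\Gamma)\lesssim k^{(d-1)/2}2^{-k}$. Moreover,
\[
\frac12\le\E\sum_iW_i\one_{\bX_i\in\Gamma}\le I_n(\bx)^{1/2}\big(n\mu(\Gamma)\big)^{1/2}.
\]
Together with the upper bound, this proves
\begin{equation}\label{eq:var}
I_n(\bx)\asymp v_{n,k}.
\end{equation}

\medskip\noindent\textbf{Conclusion.}
For one tree, $\sum_iw_i^2=1/N\asymp2^k/a$. We have therefore shown that
\[
R_\infty(\bx)\lesssim\sigma^2v_{n,k}+L^2\rho_1^{2k},\qquad R_1(\bx)\lesssim\sigma^22^k/a+L^2\rho_2^k .
\]
Both orders are attained by $m(\bz)=L|z^{(1)}-x^{(1)}|$ with independent noise of variance $\sigma^2$. The trees are independent and identically distributed given the data, so $R_M=(1-\frac1M)R_\infty+\frac1MR_1$ \citep[see][]{Sc}. Since $R_1\ge R_\infty$,
\begin{equation}\label{eq:M}
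\max\{R_\infty,R_1/M\}\le R_M\le R_\infty+R_1/M,
\end{equation}
and \eqref{eq:main} follows.
\end{proof}

We turn to the lemmas. Put $\eta_j=2^{-(k-j)/2}$, so that $\sum_{j'\le j}\eta_{j'}\lesssim\eta_j\le1$. The description of median cuts by beta variables is used by \citet{DS}. These variables are independent along a branch prescribed in advance. Along the branch of a fixed point $\bx$, the side taken depends on the cut. We therefore control both children at once, as \citet{BPS} do for uniform cuts.

\begin{lemma}\label{l:cuts}
Assume that $\mu$ has atomless marginals, and fix $\Theta$.
\begin{enumerate}
\item[(i)] Each leaf $A$ retains between $a2^{-k-1}$ and $a2^{-k}$ points. Given the partition, they are independent with law $\mu(\cdot\mid A)$.
\item[(ii)] Let $B$ be the fraction of the $\mu$-mass of a cell of depth $j-1$ that goes to its left child. Given the first $j-1$ levels, the law of $B$ depends only on the position of the cell in the binary tree. Under this law, for $-1\le s\le4$,
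\[
\E(2B-1)^2\lesssim\eta_j^2,\qquad \E\max_{y\in\{B,1-B\}}|(2y)^s-1|\lesssim\eta_j .
\]
\item[(iii)] Let $B_1,\dots,B_k$ be the mass fractions kept along a prescribed branch, or along the branch of a fixed point. For any deterministic $E\subset\{1,\dots,k\}$ and $-1\le s\le4$, we have $\ED\prod_{j\in E}(2B_j)^s\lesssim1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that a cell $A$ holds $\nu-1$ independent points with law $\mu(\cdot\mid A)$. Put $\nu_1=\lceil\nu/2\rceil$ and $\nu_2=\lfloor\nu/2\rfloor$. The cut is at rank $\nu_1$, and $\mu(\cdot\mid A)$ has atomless marginals. By the standard properties of order statistics, $B\sim\mathrm{Beta}(\nu_1,\nu_2)$. Given the cut, the children hold $\nu_1-1$ and $\nu_2-1$ independent points from their respective conditional laws.

By induction, this description applies at every depth. The value of $\nu$ is determined by the position of the cell, and at depth $j$ it is $\lfloor(a+1)2^{-j}\rfloor$ or $\lceil(a+1)2^{-j}\rceil$. As $a\ge4\cdot2^k$, this proves (i).

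At depth $j-1$ we have $\nu\ge8\eta_j^{-2}$, so $\nu_1,\nu_2\ge4$. The mean and variance of the beta law give $\E(2B-1)^2\lesssim1/\nu$. By the mean value theorem, the maximum in (ii) is at most $C|2B-1|\,B^{-2}(1-B)^{-2}$. With $\tilde B\sim\mathrm{Beta}(\nu_1-2,\nu_2-2)$,
\[
\E\frac{|2B-1|}{B^2(1-B)^2}
=\frac{(\nu-1)(\nu-2)(\nu-3)(\nu-4)}{(\nu_1-1)(\nu_1-2)(\nu_2-1)(\nu_2-2)}\,\E|2\tilde B-1|\lesssim\nu^{-1/2}.
\]
This proves (ii). Conditioning on successive levels bounds the expectation in (iii) by $\prod_j(1+C\eta_j)\lesssim1$.
\end{proof}

\begin{lemma}\label{l:sides}
Under (H2), the bounds \eqref{eq:mom} hold for all $\bx$, $\ell$ and $\Theta$.
\end{lemma}

\begin{proof}
Consider a cut of level $j$ along coordinate $\ell$, which reduces the side of the cell of $\bx$ from $y$ to $\theta y$. Let $\zeta$ be the Lebesgue mean of $f$ on the other child divided by its mean on the child containing $\bx$. The children have the same cross-section, so $|\ln\zeta|\le\Lambda y^\alpha$. Since $\theta/B_j=1+(1-\theta)(\zeta-1)$,
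\[
|\ln(\theta/B_j)|\lesssim(1-\theta)y^\alpha\le\int_{\theta y}^yt^{\alpha-1}dt .
\]
For successive cuts along $\ell$, these intervals of integration are disjoint subsets of $[0,1]$. Summing gives the almost sure comparison
\[
V_\ell(\bx)\asymp\prod_{j:\,\omega_j=\ell}B_j .
\]
The bound on $\ED V_\ell^s$ now follows from Lemma~\ref{l:cuts}(iii).

Under (H2), $f$ is bounded above and below. Given the partition, $Z^{(\ell)}$ therefore has a density at most $C/V_\ell$ on an interval of length $V_\ell$ containing $x^{(\ell)}$. Hence $\ED D_\ell^{-1/2}\lesssim\ED V_\ell^{-1/2}$. The remaining bound follows from $D_\ell\le V_\ell$.
\end{proof}

For $s>0$, let $\P_s$ be the law of $\omega$ with density $2^{-sK_1}/\rho_s^k$ with respect to the uniform law. Under $\P_s$, the events $\{\omega_j=1\}$ are independent, each with probability $p_s=2^{-s}/(d\rho_s)$. In particular, $p_1=1/(2d-1)$.

\begin{lemma}\label{l:count}
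Fix $s,t>0$. With constants depending on $d,s,t$:
\begin{enumerate}
\item[(i)] $\E\,2^{-t\|\mathbf K-\mathbf K'\|_\infty}\lesssim k^{-(d-1)/2}$;
\item[(ii)] if $d\ge2$, then $\E\,2^{-s(K_1+K_1')-t|K_1-K_1'|}\asymp\rho_s^{2k}/\sqrt k$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Stirling's formula, the largest atom of the multinomial vector $\mathbf K$ is $O(k^{-(d-1)/2})$. Since $\sum_{\kappa\in\mathbb Z^d}2^{-t\|\kappa\|_\infty}<\infty$, (i) follows.

The expectation in (ii) equals $\rho_s^{2k}\,\E\,2^{-t|U-U'|}$, where $U,U'$ are independent $\mathrm{Bin}(k,p_s)$ variables and $0<p_s<1$. The largest atom of $U$ is $O(k^{-1/2})$, which gives the upper bound. A set of $O(\sqrt k)$ integers carries half of the law of $U$. By the Cauchy--Schwarz inequality, $\P(U=U')\gtrsim k^{-1/2}$, which gives the lower bound.
\end{proof}

\subsection{Integrated risk}

By \eqref{eq:dec} and \eqref{eq:var}, Theorem~\ref{th:int} only requires estimates of $\int J_n\,d\mu$. Integrals with no measure indicated are Lebesgue integrals.

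\begin{proof}[Proof of the upper bound in Theorem~\ref{th:int}]
Let $A$ be the leaf of $\bx$. Let $m_A^\mu$ and $m_A$ be the means of $m$ on $A$ under $\mu$ and under Lebesgue measure. Split $b=b_1+b_2+b_3$, where
\[
b_1=\sum_iw_im(\bX_i)-m_A^\mu,\qquad b_2=m_A^\mu-m_A,\qquad b_3=m_A-m(\bx).
\]

By Lemma~\ref{l:cuts}(i), $\ED b_1=0$ and $\ED b_1^2\lesssim L^2(2^k/a)\,\ED\diam(A)^2$. Thus $\ET b_1$ is a centred $U$-statistic of order $a$ with kernel $\E_\omega b_1$. The variance of such a statistic is at most $a/n$ times that of its kernel \citep{Ho}. Minkowski's inequality and \eqref{eq:mom} give
\[
\E[(\ET b_1)^2]\lesssim\frac an\cdot\frac{2^k}{a}\,L^2\rho_1^{2k}\lesssim L^2v_{n,k}.
\]

By (H2), the ratio of $f$ to its Lebesgue mean on $A$ is $1+O(\diam(A)^\alpha)$ throughout $A$. So $|b_2|\lesssim L\diam(A)^{1+\alpha}$. Using Minkowski's inequality and \eqref{eq:mom} again,
\[
\E[(\ET b_2)^2]\lesssim L^2\rho_{1+\alpha}^{2k}\lesssim L^2\rho_1^{2k}/\sqrt k .
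\]

For $b_3$, we show that the errors of trees with different resolutions are almost orthogonal. Let $P_\ell$ be Lebesgue averaging over the $\ell$-th coordinate inside each leaf. Then
\[
-b_3=\sum_{\ell=1}^du_\ell,\qquad u_\ell=(\mathrm{Id}-P_\ell)P_{\ell-1}\cdots P_1m .
\]
Fix $\ell$ and drop it from the notation. The leaves divide each line parallel to the $\ell$-th axis into intervals. On each interval, $u$ is $L$-Lipschitz with mean zero, so $|u|\le LV$. Let $\delta(\bx)$ be the distance from $\bx$ to the nearer endpoint of its interval.

Take two trees, labelled so that $K'\ge K$, and an interval $I'$ of the second tree. There are two cases.
\begin{itemize}
\item Suppose that $I'$ lies inside an interval of the first tree. Since $u'$ has mean zero on $I'$, we may subtract a constant from $u$ and obtain $|\int_{I'}uu'|\le L^2\int_{I'}(V')^2$. Here $V'\le V$ and $\delta\le V$.
\item Otherwise $\delta\le V'$ throughout $I'$, and we use $|uu'|\le L^2VV'$.
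\end{itemize}
In both cases $|\int_{I'}uu'|\le L^2\int_{I'}V\delta^{-1/4}(V')^{5/4}$. Direct integration on each interval of the first tree gives $\int V^2\delta^{-1/2}=2\sqrt2\int V^{3/2}$. Summing over intervals and integrating over lines, the Cauchy--Schwarz inequality and \eqref{eq:mom} yield
\[
\ED\Big|\int uu'\Big|\lesssim L^2\Big(\ED\int V^{3/2}\Big)^{1/2}\Big(\ED\int(V')^{5/2}\Big)^{1/2}
\lesssim L^2\,2^{-K-K'-|K-K'|/4}.
\]
By Lemma~\ref{l:count}(ii), $\E\int(\ET u)^2=\E\int uu'\lesssim L^2\rho_1^{2k}/\sqrt k$. Summing over $\ell$ and using the boundedness of $f$ completes the proof.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{th:int}]
By scaling, take $L=1$. Let $[x_-,x_+]$ be the first side of the leaf of $\bx$. Put $u(\bx)=x^{(1)}-(x_-+x_+)/2$ and $\bar u(\bx)=\E u(\bx)$. By Lemma~\ref{l:cuts}(i), $\E b=-\bar u(\bx)$, so $\int J_n\ge\|\bar u\|_2^2$. For a Lipschitz function $G$ on $[0,1]$, integration by parts in each leaf gives
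\[
\int u(\bx)\,G'(x^{(1)})\,d\bx=T(G):=\int\Big[\frac{G(x_-)+G(x_+)}2-G(x^{(1)})\Big]d\bx ,
\]
where primes now denote derivatives. It suffices to find a deterministic $G$ such that
\begin{equation}\label{eq:goal}
\|G'\|_2\lesssim k^{1/4},\qquad \E\,T(G)\gtrsim\rho_1^k .
\end{equation}
For bounded $k$, the function $G(t)=t^2/2$ works: $T(G)=\int V_1^2/12$, and $\E V_1^2\gtrsim4^{-k}$ by \eqref{eq:mom} with $s=-1$ and Jensen's inequality. For large $k$, we build a function that detects the concentration of cuts near dyadic points.

\medskip\noindent\textbf{Step 1: the test function.}
Let $h\ge1$ be an integer, to be chosen depending only on $d$. Put
\[
\Psi_r(t)=\big(1-2^{r+h}\dist(t,2^{-r}\mathbb Z)\big)_+,\qquad G=\sum_{r\in\mathcal R}2^{-r}\Psi_r,
\]
where $\mathcal R$ is the set of integers $r\ge0$ with $|r-p_1k|\le2\sqrt k$. The function $2^{-r}\Psi_r'$ is bounded by $2^h$. It is constant on dyadic intervals of length $2^{-r-h}$ and has mean zero on those of length $2^{-r}$. Two such functions are thus orthogonal when their indices differ by at least $h$. Hence $\|G'\|_2^2\le2h4^h|\mathcal R|$, which is the first half of \eqref{eq:goal}.

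In Steps 2 and 3, $\Theta$ is fixed, $K=K_1$, and no constant depends on $h$.

\medskip\noindent\textbf{Step 2: negative contributions.}
The error of the trapezoidal rule is
\[
\frac{x_+-x_-}{2}\big(\Psi_r(x_-)+\Psi_r(x_+)\big)-\int_{x_-}^{x_+}\Psi_r=\frac12\int_{x_-}^{x_+}(t-x_-)(x_+-t)\,\Psi_r''(dt).
\]
The negative part of the measure $\Psi_r''$ consists of atoms of mass $2^{r+h+1}$ at the points of $2^{-r}\mathbb Z$. By \eqref{eq:mom},
\[
\ED T(\Psi_r)\ge-2^{r+h-2}\sum_{t\in2^{-r}\mathbb Z\cap(0,1)}\ \int_{[0,1]^{d-1}}\ED V_1(t,\bz)^2\,d\bz\ge-C\,2^{2r+h-2K}.
\]
We use this for $r\le K-h$. For $r>K-h$, we use $\Psi_r\ge0$ and $\int_0^1\Psi_r=2^{-h}$, which give $T(\Psi_r)\ge\frac12\int\Psi_r(x_-)\,d\bx-2^{-h}$. Since
\[
\sum_{r\le K-h}2^{r+h-2K}\le2^{1-K},\qquad\sum_{r>K-h}2^{-r-h}\le2^{-K},
\]
we obtain
\begin{equation}\label{eq:neg}
\ED T(G)\ge-C_02^{-K}+\frac12\sum_{r\in\mathcal R,\ r>K-h}2^{-r}\,\ED\int\Psi_r(x_-)\,d\bx .
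\end{equation}
Every term of the last sum is nonnegative.

\medskip\noindent\textbf{Step 3: positive contributions.}
Let $\tau_1<\dots<\tau_K$ be the levels at which the first coordinate is cut. Label the leaves by words $e\in\{0,1\}^k$, with $0$ for left and $1$ for right. Fix $0\le i\le K$ and put $r=K-i$. There are $2^{k-i}$ words with $e_{\tau_q}=0$ for all $q>r$. Consider one of them.

Let $B_1,\dots,B_k$ be the mass fractions along its branch, which are independent by Lemma~\ref{l:cuts}(ii). Put $\Pi_0=1$ and $\Pi_q=B_{\tau_1}\cdots B_{\tau_q}$. As the design is uniform, the left endpoint of the leaf is
\[
x_-=\sum_{q=1}^re_{\tau_q}(\Pi_{q-1}-\Pi_q).
\]
Replacing each $\Pi_q$ by $2^{-q}$ gives a point of $2^{-r}\mathbb Z$. Write $\|\cdot\|$ for the $L^2$ norm under $\ED$. Telescoping and Lemma~\ref{l:cuts} give
\[
\|2^q\Pi_q-1\|\le\sum_{j=1}^q\|2^{j-1}\Pi_{j-1}\|\,\|2B_{\tau_j}-1\|\lesssim\eta_{\tau_q}.
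\]
Therefore $\|\dist(x_-,2^{-r}\mathbb Z)\|\lesssim\sum_{q\le r}2^{-q}\eta_{\tau_q}$.

The volume of the leaf is $B_1\cdots B_k$. By Lemma~\ref{l:cuts}(iii) with $s=-1$ and $s=2$, its mean is at least $c2^{-k}$ and its $L^2$ norm is at most $C2^{-k}$. We multiply the inequality $\Psi_r(x_-)\ge1-2^{r+h}\dist(x_-,2^{-r}\mathbb Z)$ by this volume, apply the Cauchy--Schwarz inequality, and sum over the $2^{k-i}$ words. This gives
\begin{equation}\label{eq:pos}
2^{-r}\,\ED\int\Psi_r(x_-)\,d\bx\ge2^{-K}\big(c_1-C_12^{h-i}Q_i\big),\qquad Q_i=\sum_{g=i}^{K-1}2^g\,\eta_{\tau_{K-g}},
\end{equation}
where an empty sum is zero.

\medskip\noindent\textbf{Step 4: averaging over directions.}
The factor $2^{-K}$ turns $\ET$ into $\rho_1^k\,\E_1$, where $\E_1$ is expectation under $\P_1$. Read the levels backwards from $k$. On $\{K>g\}$, the number $k+1-\tau_{K-g}$ is the time of the $(g+1)$-th success in Bernoulli trials with parameter $p_1$. The generating function of the geometric law gives
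\[
\E_1\big[\eta_{\tau_{K-g}}\one_{K>g}\big]\le\sqrt2\,\phi^{\,g+1},\qquad\phi=\frac{p_1}{\sqrt2-1+p_1}.
\]
As $d\ge2$, we have $p_1\le1/3$ and $\phi\le1/(3\sqrt2-2)<0.45$. Hence $\E_1Q_i\le10\,(0.9)^i$.

Choose an integer $h_0$ with $h_0c_1/4\ge C_0+1$. Then choose an integer $i_0\ge0$ with $10\,C_12^{h_0}(0.9)^{i_0}\le c_1/4$, and set $h=i_0+h_0$. The event $\{|K-p_1k|\le\sqrt k\}$ has $\P_1$-probability at least $3/4$. For $k$ large, on this event the $h_0$ indices $r=K-i$ with $i_0\le i<h$ all occur in the sum in \eqref{eq:neg}. We keep only these terms, and only on this event. By \eqref{eq:pos},
\[
\E\,T(G)\ge\rho_1^k\Big[-C_0+\frac{h_0}2\Big(\frac34c_1-\frac14c_1\Big)\Big]\ge\rho_1^k .
\]
This proves \eqref{eq:goal}.
\end{proof}

\subsection{Arbitrary designs}

\begin{proof}[Proof of Theorem~\ref{th:free}]
Lemma~\ref{l:count}(ii) with $s=t=1/2$ gives
\begin{equation}\label{eq:max}
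\E\,2^{-\max(K_1,K_1')}\asymp\rho_{1/2}^{2k}/\sqrt k .
\end{equation}

\medskip\noindent\textbf{Upper bound.}
The variance argument of \citet{DS} applies to any design. Indeed $W_i\le\P(i\in S)\,2^{k+1}/a=2^{k+1}/n$ and $\sum_iW_i=1$, so $I_n(\bx)\le2^{k+1}/n$.

For the bias, we follow a sum of side lengths through the levels, in the spirit of the consistency proof for median trees in \citet[Chapter 20]{DGL}. Fix $\Theta$ and $\ell$. Let $\Sigma_j$ be the sum, over the cells $A$ of depth $j$, of $\mu(A)$ times the $\ell$-th side length of $A$. If $\omega_j\ne\ell$, then $\Sigma_j=\Sigma_{j-1}$. If $\omega_j=\ell$, the side lengths of two siblings add up to that of their parent. The contribution of the parent is then multiplied by at most $\max(B,1-B)$, whose conditional mean is at most $\frac12(1+C\eta_j)$ by Lemma~\ref{l:cuts}(ii). Hence
\[
\ED\int V_\ell\,d\mu=\ED\Sigma_k\lesssim2^{-K_\ell}.
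\]
All side lengths are at most $1$, so $\ED\int V_\ell V_\ell'\,d\mu\lesssim2^{-\max(K_\ell,K_\ell')}$. By \eqref{eq:max},
\[
\int J_n\,d\mu\le dL^2\sum_\ell\E\int V_\ell V_\ell'\,d\mu\lesssim L^2\rho_{1/2}^{2k}/\sqrt k .
\]

\medskip\noindent\textbf{Lower bound.}
It is enough to attain each of the two terms separately. First let $\bX=(U,\dots,U)$, with $U$ uniform on $[0,1]$. On the diagonal, the forest coincides with the one-dimensional median forest. Equation \eqref{eq:var} with $d=1$ gives $\overline R_\infty\gtrsim\sigma^22^k/n$ for independent noise of variance $\sigma^2$.

Next let $\mathbf U$ be uniform on $[0,1]^d$ and let $t\in(0,1)$. Define $\bX$ by
\[
X^{(1)}=\tfrac12\big(U^{(1)}+\one_{U^{(1)}>t}\big),\qquad X^{(\ell)}=U^{(\ell)}\quad(\ell\ge2).
\]
Let $m$ equal $0$ for $x^{(1)}\le t/2$, equal $L/2$ for $x^{(1)}\ge(1+t)/2$, and be affine in $x^{(1)}$ in between. This function is $L$-Lipschitz. The forest weights are unchanged by a strictly increasing transformation of a coordinate. The integrated risk thus equals the one for the uniform design and the regression function $\frac L2\one_{x^{(1)}>t}$, and we compute it in that model.

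Fix $\bx$. The law of $Z$, over the data, the tree and the draw in the leaf, does not depend on $t$. The absolute mean error at $\bx$ is $\frac L2\P(Z^{(1)}>t)$ if $t\ge x^{(1)}$, and $\frac L2\P(Z^{(1)}\le t)$ otherwise. The integral of its square over $t\in(0,1)$ is
\begin{align*}
&\frac{L^2}4\int_0^\infty\Big[\P(Z^{(1)}-x^{(1)}>y)^2+\P(Z^{(1)}-x^{(1)}\le-y)^2\Big]dy\\
&\qquad\ge\frac{L^2}8\int_0^\infty\P(D_1>y)^2\,dy=\frac{L^2}8\,\E\min(D_1,\tilde D_1),
\end{align*}
where $\tilde D_1$ is an independent copy of $D_1$, built from independent data. By \eqref{eq:mom} and Markov's inequality, $\P(D_1>c2^{-K_1}\mid\Theta)\ge1/2$ for some $c>0$. So $\E\min(D_1,\tilde D_1)\gtrsim\E\,2^{-\max(K_1,K_1')}$. After integrating over $\bx$ and using \eqref{eq:max}, the average of $\overline R_\infty$ over $t$ is at least $cL^2\rho_{1/2}^{2k}/\sqrt k$. Some value of $t$ attains this bound.
\end{proof}

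\subsection{Corollaries}

\begin{proof}[Proof of Corollary~\ref{c:rates}]
By \eqref{eq:M}, which holds for any design, the choice $M=\infty$ is optimal. In each case the worst-case risk is then of order
\[
\frac{2^k}{nk^p}+\frac{\rho_s^{2k}}{k^q},
\]
whatever the value of $a$. The triples $(s,p,q)$ are $(1,\frac{d-1}2,0)$, $(1,\frac{d-1}2,\frac12)$ and $(\frac12,0,\frac12)$ respectively. Choose $k^\star$ with $2^{k^\star}\asymp(n\ln^{p-q}n)^{1-\gamma_s}$. For large $n$ we have $4\cdot2^{k^\star}\le n$, and both terms are of order $(n\ln^{p-q}n)^{-\gamma_s}(\ln n)^{-q}$.

Replacing $k^\star$ by $k^\star+j$ multiplies the first term by at least $2^j(1+j)^{-p}$. Replacing it by $k^\star-j$ multiplies the second by at least $\rho_s^{-2j}$. Both factors are bounded below for $j\ge0$, so no depth gives a smaller order.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:trees}]
The two factors in the previous proof tend to infinity with $j$. The optimal rate therefore requires $k=k^\star+O(1)$. For such depths, $v_{n,k}\asymp\rho_1^{2k}$ and $k\asymp\ln n$. By \eqref{eq:main}, the rate is attained exactly when $2^k/(aM)\lesssim v_{n,k}$ and $\rho_2^k/M\lesssim\rho_1^{2k}$. This is the stated condition on $M$, and it forces $Ma\gtrsim n\ln^{(d-1)/2}n$.

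We have $(\rho_2/\rho_1^2)^k=n^{\xi+o(1)}$. Also $0<\xi<\gamma_1$, because $\rho_1^2<\rho_2<1$ and $(1-\gamma_1)\log_2\rho_1^{-2}=\gamma_1$. For $a=n$, the second term of the maximum dominates. For $a\asymp2^k$, the first term is of order $(n\ln^{(d-1)/2}n)^{\gamma_1}$ and dominates. The remaining claims follow.
\end{proof}

\end{document}
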